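\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[subsection]{Example}
\newtheorem{remark}[subsection]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}

\begin{document}

\title[Optimal quantization for infinite discrete distributions]{Optimal quantization for infinite discrete distributions with geometric weights and decreasing gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cabasag, Huq, Mendoza and Roychowdhury found the optimal sets of $n$-means of the distribution $\sum_{k\ge1}2^{-k}\delta_{1/k}$ for $n\le300$, and asked whether the pattern that begins at $n=6$ continues forever. The range was later extended to $n\le2000$. We prove that this pattern gives the unique optimal set for every $n\ge6$. More generally, we consider the weights $(1-q)q^{k-1}$ on any strictly monotone sequence with strictly decreasing gaps. For $q\le\frac12$ we determine all optimal sets for all $n$. For every $0<q<1$, if the ratio of consecutive gaps tends to one, we show that the optimal set is unique for all large $n$, describe it by a finite recursion depending only on $q$, and find the exact asymptotics of the quantization error. The main tool is a comparison theorem: a strictly concave deformation of the support can only move the optimal cuts toward the first atom.
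\end{abstract}

\maketitle

\section{Introduction}

To quantize a probability distribution is to replace it by finitely many points while losing as little accuracy as possible. The problem comes from signal processing and data compression, and it is also the problem of $k$-means clustering. We refer to \cite{GN} for its history and to \cite{GL} for the mathematical theory.

Let $P$ be a Borel probability measure on $\R$ with finite second moment. The \emph{distortion error} of a nonempty finite set $\alpha\subset\R$ and the \emph{$n$th quantization error} are
\[V(P;\alpha)=\int\min_{a\in\alpha}(x-a)^2\,dP(x),\qquad V_n=V_n(P)=\inf_{1\le\operatorname{card}(\alpha)\le n}V(P;\alpha).\]
A set attaining the infimum is an \emph{optimal set of $n$-means}. The \emph{Voronoi region} of $a\in\alpha$ consists of the points that are at least as close to $a$ as to any other element of $\alpha$. The following proposition is the only outside result that our proofs need (see \cite[Theorems 4.1, 4.2 and 4.12]{GL}).

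\begin{prop}\label{basic}
Suppose that $P$ has finite second moment and infinite support. Then an optimal set of $n$-means exists, and every such set has exactly $n$ elements. Its Voronoi regions have positive probability, their boundaries have probability zero, and each element is the conditional mean of its region.
\end{prop}

Cabasag, Huq, Mendoza and Roychowdhury \cite[Theorem 4.8]{CHMR} studied $P=\sum_{k\ge1}2^{-k}\delta_{1/k}$. With $Av[k,l]$ denoting the conditional mean of the atoms numbered $k$ through $l$, they showed that
\begin{equation}\label{pattern}
\Big\{1,\ \frac12,\ \dots,\ \frac1{n-2},\ Av[n-1,n],\ Av[n+1,\infty)\Big\}
\end{equation}
is optimal for $6\le n\le300$, and asked whether it is optimal for all $n\ge6$ \cite[Open 4.9]{CHMR}. Tamrakar, Bimpong, Katiyar, Pandit and Roychowdhury reached $n=2000$ and posed the question again \cite[Open 5.2.14]{TBKPR}. To our knowledge, this is the best earlier result. Both papers compare numerical values of distortion errors for individual $n$. For the same weights on the equally spaced support $\N$, the optimal sets are known for all $n$ \cite[Theorem 4.14]{CHMR}, and finite rearrangements of those weights are studied in \cite{GMRSV}.

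We answer the question affirmatively, with uniqueness, and we treat all ratios $q\in(0,1)$ of the weights and a large class of supports. After rescaling, a distant tail of $P$ is close to the geometric distribution with ratio $\frac12$. This observation alone does not decide the question, because that distribution has two optimal sets for each $n\ge3$. We therefore prove an exact comparison theorem, valid for every $n$, which says in which direction the optimal partition moves when the weights and the gaps are changed.

Several of the ingredients have precedents. The lattice structure of optimal partitions comes from the Monge inequality of scalar quantization \cite{W} and from submodular minimization \cite{To}. The effect of a likelihood ratio change of the weights is due to Tian \cite{Ti}; see also Lyu, Suen and Zhang \cite{LSZ}, who vary the loss function as well. What we need in addition is the effect of moving the atoms. The relevant order is a discrete form of van Zwet's convex transform order \cite{Z}, which Deimen and Szalay \cite{DS} used for equilibria of communication games. We know of no earlier comparison of globally optimal quantizers of arbitrary discrete distributions under this order. Finally, the recursion in Section~\ref{sec:geo} is a discrete counterpart of Sullivan's recursion for the exponential distribution \cite{S}.

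\subsection{Delineation}
Section~\ref{sec:pre} restates the problem in terms of partitions of $\N$, and Section~\ref{sec:comp} proves the comparison theorem. Section~\ref{sec:geo} lists the optimal sets of every geometric distribution. The main results are in Section~\ref{sec:main}. Theorem~\ref{thm:general} treats all ratios $q$ for large $n$, Theorem~\ref{thm:half} treats $q\le\frac12$ for all $n$, and Theorem~\ref{thm:open} answers the question above. Section~\ref{sec:inv} returns to the inverse problem of \cite{CHMR} and proves that, for an infinite monotone sequence of atoms, a necessary condition given there is sufficient.

\section{Basic preliminaries}\label{sec:pre}

From now on, a \emph{distribution} is a probability measure $P=\sum_{k\ge1}p_k\delta_{x_k}$ with finite second moment, where all $p_k>0$ and $(x_k)$ is strictly monotone. Its \emph{gaps} are $d_k=|x_{k+1}-x_k|$. A reflection changes nothing essential, so in general proofs we assume that $(x_k)$ increases.

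A \emph{block} is a set $[k,l]$ or $[k,\infty)$ of consecutive positive integers. We read $[k,\infty]$ as $[k,\infty)$. For a block $B$, put
\[p(B)=\sum_{j\in B}p_j,\qquad Av\,B=\frac1{p(B)}\sum_{j\in B}p_jx_j,\qquad Er\,B=\sum_{j\in B}p_j(x_j-Av\,B)^2.\]
For every real $c$,
\begin{equation}\label{center}
Er\,B=\sum_{j\in B}p_j(x_j-c)(x_j-Av\,B)\le\sum_{j\in B}p_j(x_j-c)^2.
\end{equation}
For disjoint adjacent blocks $A$ and $B$, the decomposition of the variance reads
\begin{equation}\label{merge}
Er(A\cup B)=Er\,A+Er\,B+\frac{p(A)p(B)}{p(A)+p(B)}(Av\,A-Av\,B)^2.
\end{equation}
In particular,
\begin{equation}\label{split}
Er[k,l]-Er[k+1,l]\ge Er[k,k+1]=\frac{p_kp_{k+1}}{p_k+p_{k+1}}\,d_k^2\qquad(k<l\le\infty).
\end{equation}

A \emph{cut vector of order $n$} is a vector $t=(t_1,\dots,t_{n-1})$ of integers, its \emph{cuts}, with $0=t_0<t_1<\dots<t_{n-1}<t_n=\infty$. Its $i$th block is $[t_{i-1}+1,t_i]$. Let $Q_t(j)$ be the mean $Av$ of the block containing $j$, let $\gamma(t)$ be the set of the $n$ block means, and put
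\[D(t)=\sum_{i=1}^nEr[t_{i-1}+1,t_i]=\sum_jp_j(x_j-Q_t(j))^2.\]
The mean of a block increases strictly with each endpoint, so $\gamma(t)$ determines $t$. We have $V(P;\gamma(t))\le D(t)$. Hence every partition of $\N$ into at most $n$ blocks has total error at least $V_n$. Call $t$ \emph{optimal} if $D(t)=V_n$. By Proposition~\ref{basic}, the optimal sets of $n$-means are exactly the sets $\gamma(t)$ with $t$ optimal of order $n$. We compare cut vectors of the same order coordinatewise.

\begin{lemma}\label{bound}
If $t$ is optimal of order $n\ge2$, then either $t_{n-1}=n-1$, or
\[\sum_{j>t_{n-1}}p_j(x_j-x_1)^2\ge\min_{k<n}Er[k,k+1].\]
\end{lemma}

\begin{proof}
Let $t_{n-1}\ge n$. The first block with more than one element is then finite and starts at some $k<n$. Making $k$ a separate block lowers the error by at least $Er[k,k+1]$, by \eqref{split}. Next, join the infinite block to the block before it. By \eqref{center}, with $c$ the mean of the latter block, this raises the error by at most $\sum_{j>t_{n-1}}p_j(x_j-x_1)^2$. We again have $n$ blocks, so the net change is nonnegative.
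\end{proof}

The next lemma is standard (compare \cite{Ti,To,W}). We include the short proof.

\begin{lemma}\label{lattice}
The optimal cut vectors of order $n$ form a finite set with a least and a greatest element.
\end{lemma}

\begin{proof}
Finiteness follows from Lemma~\ref{bound}. It remains to prove
\[D(u\wedge t)+D(u\vee t)\le D(u)+D(t),\]
where $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. The $i$th blocks of $u\wedge t$ and $u\vee t$ are those of $u$ and $t$ in some order, unless the latter have the form $[k,l']$ and $[k',l]$ with $k<k'\le l<l'$. In that case the new blocks are $[k,l]$ and $[k',l']$. Put $a=Av[k,l']$ and $b=Av[k',l]$.

If $a\le b$, apply \eqref{center} with center $a$ on $[k,l]$ and center $b$ on $[k',l']$. Only the indices $j\in[l+1,l']$ change center, from $a$ to $b$, and they satisfy $a\le b\le x_j$. If $a>b$, use $b$ on $[k,l]$ and $a$ on $[k',l']$. Only the indices $j\in[k,k'-1]$ change center, from $a$ to $b$, and they satisfy $x_j\le b<a$. In both cases $Er[k,l]+Er[k',l']\le Er[k,l']+Er[k',l]$. Summing over $i$ finishes the proof.
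\end{proof}

\section{Comparison of the optimal sets of two distributions}\label{sec:comp}

For distributions $P'=\sum p'_k\delta_{x'_k}$ and $P=\sum p_k\delta_{x_k}$, write $P'\prec P$ if
\[\frac{p'_{k+1}}{p'_k}\le\frac{p_{k+1}}{p_k}\quad\text{and}\quad\frac{d'_{k+1}}{d'_k}<\frac{d_{k+1}}{d_k}\qquad\text{for all }k\ge1.\]
The second condition says that, when both sequences increase, $x'_k$ is a strictly concave function of $x_k$. We will deform $P$ continuously into $P'$. The optimal cut vector can change only at a tie, and the following two lemmas determine how a tie is broken. In both lemmas, $(x_k)$ increases, and $u\le t$ are distinct optimal cut vectors of order $n$ for the same distribution.

\begin{lemma}\label{hinge}
For $k\ge1$, put
\[H_k=\sum_{j>k}p_j(x_j-x_k)\big(Q_t(j)-Q_u(j)\big).\]
Then $H_1=0$, every $H_k$ is nonnegative, and some $H_k$ is positive.
\end{lemma}

\begin{proof}
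By \eqref{center}, $H_1=D(u)-D(t)=0$. Since $Q_t-Q_u$ is bounded, $H_k\to0$. Put $S_k=\sum_{j>k}p_j(Q_t(j)-Q_u(j))$ for $k\ge0$. Then $S_0=0$, and $H_k-H_{k+1}=d_kS_k$ for $k\ge1$. If all $H_k$ vanished, we would get $Q_t=Q_u$, and so $t=u$. Thus only nonnegativity remains to be proved.

Suppose it fails. Then $H$ attains a negative minimum at some $k\ge2$, and so
\[S_k\le0\le S_{k-1}.\]
Translate the atoms so that $x_k=0$. Put $a=Q_u(k)$ and $b=Q_t(k)$. Since $p_k(b-a)=S_{k-1}-S_k$, we have $a\le b$.

Let $k$ lie in the $i$th block of $u$ and in the $h$th block of $t$. As $u\le t$, we have $h\le i$. The first $h-1$ blocks of $t$, the block $C=[t_{h-1}+1,u_i]$, and the last $n-i$ blocks of $u$ partition $\N$ into at most $n$ blocks. The total error $D^*$ of this partition is therefore at least $V_n$. Note that $k\in C$, and put $c=Av\,C$.

For $m\in\{k-1,k\}$, we have
\begin{align*}
S_m&=\sum_{j\le m}p_j(x_j-Q_t(j))+\sum_{j>m}p_j(x_j-Q_u(j))\\
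&=c\,p(C)-b\sum_{j\in C,\,j\le m}p_j-a\sum_{j\in C,\,j>m}p_j,
\end{align*}
because each block other than $C$ contributes zero. Hence $S_k\le0$ gives $c\le b$, and $S_{k-1}\ge0$ gives $c\ge a$. Using \eqref{center} for the blocks of $t$, and then for the blocks of the new partition, we obtain
\begin{align*}
H_k&=\sum_{j\le k}p_jx_j(x_j-Q_t(j))+\sum_{j>k}p_jx_j(x_j-Q_u(j))-V_n\\
&=(D^*-V_n)+(b-c)\sum_{j\in C,\,j\le k}p_j(-x_j)+(c-a)\sum_{j\in C,\,j>k}p_jx_j.
\end{align*}
All three terms are nonnegative, since $x_k=0$. This contradicts $H_k<0$.
\end{proof}

The second lemma concerns the weights. It is the form of the likelihood ratio comparison of \cite{Ti} that we need.

\begin{lemma}\label{step}
Put $f_j=(x_j-Q_u(j))^2-(x_j-Q_t(j))^2$ and $F_k=\sum_{j>k}p_jf_j$. Then $F_0=0$, and $F_k\ge0$ for all $k$.
\end{lemma}

\begin{proof}
We have $F_0=D(u)-D(t)=0$ and $F_k\to0$. Suppose that $F$ has a negative minimum, and let $k\ge1$ be the largest index at which it is attained. Then $f_k\ge0>f_{k+1}$. Let $k$ lie in the $h$th block of $t$, and let $k+1$ lie in the $i$th block of $u$. Then $h\le i$.

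If $h<i$, restrict the blocks of $t$ to $[1,k]$ and the blocks of $u$ to $[k+1,\infty)$. This gives $h+(n-i+1)\le n$ blocks. By \eqref{center}, their total error is at most $V_n+F_k<V_n$, which is impossible.

If $h=i$, then $u_{i-1}\le t_{i-1}<k<k+1\le u_i\le t_i$. So $k$ and $k+1$ lie in the $i$th blocks of both $u$ and $t$. The means $a$ and $b$ of these two blocks satisfy $a\le b$, and $f_j=(b-a)(2x_j-a-b)$ for $j=k,k+1$. Thus $f_k\le f_{k+1}$, again a contradiction.
\end{proof}

\begin{theorem}\label{thm:comp}
Let $P'\prec P$. If $t'$ and $t$ are optimal cut vectors of the same order for $P'$ and $P$ respectively, then $t'\le t$.
\end{theorem}

\begin{proof}
Fix the order $n\ge2$. We may assume that both sequences of atoms increase and that $x_1=x_1'=0$. Put $\dot p_k=p_k'-p_k$ and $\dot x_k=x_k'-x_k$. For $0\le\theta\le1$, let $P^\theta$ have weights $p_k^\theta=p_k+\theta\dot p_k$ and atoms $x_k^\theta=x_k+\theta\dot x_k$. Since $p_k'/p_k$ and $d_k'/d_k$ are nonincreasing, there is a constant $M$ with
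\begin{equation}\label{dom}
p_k^\theta\le Mp_k,\qquad 0\le x_k^\theta\le Mx_k\qquad\text{for all }k\text{ and }\theta.
\end{equation}
The quantity $\min_{k<n}Er[k,k+1]$, computed for $P^\theta$, is positive and continuous in $\theta$. By Lemma~\ref{bound} and \eqref{dom}, a single finite set therefore contains the optimal cut vectors of all the $P^\theta$.

For $P^\theta$, the error of a block $B$ is $m_2-m_1^2/m_0$, where $m_r=\sum_{j\in B}p_j^\theta(x_j^\theta)^r$ is a polynomial in $\theta$ and $m_0>0$. So the error $D^\theta(v)$ of any cut vector $v$ is differentiable, and
\[\frac{d}{d\theta}D^\theta(v)=\sum_j\dot p_j(x_j^\theta-Q_v(j))^2+2\sum_jp_j^\theta\dot x_j(x_j^\theta-Q_v(j)),\]
where $Q_v$ is computed for $P^\theta$.

Fix $\theta$, and put $w_k=\dot p_k/p_k^\theta$ and $r_k=(d_k'-d_k)/(x_{k+1}^\theta-x_k^\theta)$. These are the values at $z=p_k'/p_k$ and at $z=d_k'/d_k$ of the function $(z-1)/(1-\theta+\theta z)$, which is strictly increasing for $z>0$. Hence $(w_k)$ is nonincreasing and $(r_k)$ is strictly decreasing. Moreover,
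\begin{equation}\label{abel}
w_j=w_1-\sum_{k<j}(w_k-w_{k+1}),\qquad \dot x_j=r_1x_j^\theta-\sum_{2\le k<j}(r_{k-1}-r_k)(x_j^\theta-x_k^\theta).
\end{equation}
Let $u\le v$ be distinct optimal cut vectors for $P^\theta$, and apply Lemmas~\ref{hinge} and~\ref{step} to this pair. Using \eqref{abel} and $F_0=H_1=0$, we find
\begin{align}
\frac d{d\theta}\big(D^\theta(v)-D^\theta(u)\big)
&=-\sum_jp_j^\theta w_jf_j-2\sum_jp_j^\theta\dot x_j\big(Q_v(j)-Q_u(j)\big)\notag\\
&=\sum_{k\ge1}(w_k-w_{k+1})F_k+2\sum_{k\ge2}(r_{k-1}-r_k)H_k>0.\label{tie}
\end{align}
To justify the change in the order of summation, note that the sums in \eqref{abel} have nonnegative terms. The two double series are therefore dominated by
\[\sum_j(w_1p_j^\theta-\dot p_j)|f_j|\quad\text{and}\quad\sum_jp_j^\theta(r_1x_j^\theta-\dot x_j)\,|Q_v(j)-Q_u(j)|,\]
which are finite by \eqref{dom}.

Let $t^-(\theta)$ and $t^+(\theta)$ be the least and the greatest optimal cut vectors of $P^\theta$. By finiteness and continuity, a vector that is optimal at a parameter $\eta$ sufficiently close to $\theta$ is also optimal at $\theta$. By \eqref{tie}, the only optimal vector at such an $\eta$ is $t^-(\theta)$ if $\eta>\theta$, and $t^+(\theta)$ if $\eta<\theta$. Thus $t^+$ is nonincreasing in a neighborhood of every point of $[0,1]$, and hence on all of $[0,1]$. For small $\eta>0$, we conclude that $t'\le t^+(1)\le t^+(\eta)=t^-(0)\le t$.
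\end{proof}

\section{Optimal quantization for geometric distributions}\label{sec:geo}

Fix $0<q<1$, and let $G_q=\sum_{k\ge1}(1-q)q^{k-1}\delta_k$. Define
\begin{equation}\label{rec}
W_1=\frac q{(1-q)^2},\qquad c_\ell=(1-q^\ell)W_1-\frac{\ell^2q^\ell}{1-q^\ell},\qquad W_{m+1}=\min_{\ell\in\N}\,(c_\ell+q^\ell W_m).
\end{equation}
Only $\ell\le\lceil2/\log(1/q)\rceil$ need be examined. Indeed, for $w\le W_1$, the expression
\[c_\ell+q^\ell w=W_1-q^\ell(W_1-w)-\frac{\ell^2}{q^{-\ell}-1}\]
is strictly increasing in real $\ell\ge2/\log(1/q)$, and $c_1=0$ gives $W_{m+1}\le qW_m$. Let $\Lambda_m$ be the set of $\ell$ attaining the minimum in \eqref{rec}, and put $\ell_m=\min\Lambda_m$. Let $\tau^n$ be the cut vector of order $n$ whose finite blocks have lengths $\ell_{n-1},\ell_{n-2},\dots,\ell_1$, in this order.

\begin{prop}\label{geo}
We have $V_n(G_q)=W_n$. A cut vector $t$ of order $n$ is optimal for $G_q$ if and only if $t_i-t_{i-1}\in\Lambda_{n-i}$ for $1\le i<n$. In particular, $\tau^n$ is the least optimal cut vector. Moreover, there is an integer $L=L(q)\ge0$ such that
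\[\ell_1\ge\dots\ge\ell_L\ge2,\qquad\text{and}\qquad\ell_m=1,\quad W_{m+1}=qW_m\quad\text{for }m>L.\]
\end{prop}

\begin{proof}
The variance of $G_q$ is $W_1$. The block $[\ell+1,\infty)$ has mass $q^\ell$, and its conditional distribution is $G_q$ shifted by $\ell$. Its mean therefore exceeds that of $[1,\ell]$ by $\ell/(1-q^\ell)$, and \eqref{merge} gives $Er[1,\ell]=c_\ell$. So a cut vector with first block $[1,\ell]$ has error $c_\ell+q^\ell D(u)$, where $u$ consists of the remaining cuts shifted back by $\ell$. The claims about $V_n$ and the optimal vectors follow by induction on $n$.

For $\ell>\ell_m$, the difference $(c_\ell+q^\ell w)-(c_{\ell_m}+q^{\ell_m}w)$ is strictly decreasing in $w$ and is nonnegative at $W_m$. It is thus positive at $W_{m+1}<W_m$, and so $\ell_{m+1}\le\ell_m$. Finally, $c_\ell\ge c_2>0$ for $\ell\ge2$. Hence $\ell_m=1$ as soon as $q^mW_1\le c_2$.
\end{proof}

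\begin{exam}\label{ex:half}
Let $q=\frac12$. Then $W_1=2$, and only $\ell=1,2,3$ compete, with $c_\ell=0,\frac16,\frac{13}{28}$. The values of $c_\ell+q^\ell W_m$ are $1,\frac23,\frac57$ for $m=1$, and $\frac13,\frac13,\frac{23}{42}$ for $m=2$. Thus $\Lambda_1=\{2\}$, $\Lambda_2=\{1,2\}$, $L=1$, $W_2=\frac23$, and
\[\tau^n=(1,2,\dots,n-2,n)\qquad(n\ge2).\]
The tie in $\Lambda_2$ produces the second optimal vector $(1,\dots,n-3,n-1,n+1)$ for $n\ge3$, in agreement with \cite{CHMR}.
\end{exam}

\section{Optimal quantization for distributions with decreasing gaps}\label{sec:main}

Our guiding family is
\[P_{q,s}=\sum_{k\ge1}(1-q)q^{k-1}\delta_{k^{-s}}\qquad(0<q<1,\ s>0).\]
The distribution of \cite{CHMR,TBKPR} is $P_{1/2,1}$. The gaps of $P_{q,s}$ are $d_k=s\int_0^1(k+y)^{-s-1}\,dy$. Since $(k+y)^2>(k-1+y)(k+1+y)$, the Cauchy--Schwarz inequality gives $d_k^2<d_{k-1}d_{k+1}$ for $k\ge2$. Comparing the integrands as well, we see that
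\begin{equation}\label{power}
\frac{d_{k+1}}{d_k}\ \text{ is strictly increasing},\qquad\Big(\frac k{k+1}\Big)^{s+1}<\frac{d_{k+1}}{d_k}<1.
\end{equation}

\subsection{Weights with an arbitrary limiting ratio}
We use the notation $W_m$, $\ell_m$, $L$ and $\tau^n$ of Section~\ref{sec:geo}, all of which depend only on $q$.

\begin{theorem}\label{thm:general}
Let $P$ be a distribution with $p_{k+1}/p_k\to q\in(0,1)$ and $d_{k+1}/d_k\to1$.
\begin{enumerate}
\item[(i)] The quantization errors satisfy
\[\lim_{n\to\infty}\frac{V_n(P)}{p_nd_n^2}=\frac{W_{L+1}}{(1-q)q^L}.\]
\item[(ii)] Suppose that $p_{k+1}\le qp_k$ and $d_{k+1}<d_k$ for all large $k$. Then, for all large $n$, the unique optimal set of $n$-means is $\gamma(\tau^n)$. It consists of the atoms $x_1,\dots,x_{n-L-1}$, the means of the next $L$ blocks, of lengths $\ell_L,\dots,\ell_1$, and the mean of all remaining atoms.
\item[(iii)] Suppose that $p_{k+1}/p_k$ is nondecreasing and $d_{k+1}/d_k$ is strictly increasing for $k\ge1$. Then, for every $n$, each optimal cut vector of order $n$ is at most $\tau^n$. If $\gamma(\tau^N)$ is optimal for one $N\ge L+1$, then $\gamma(\tau^n)$ is the unique optimal set for every $n>N$.
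\end{enumerate}
All three parts apply to $P_{q,s}$ for every $0<q<1$ and $s>0$.
\end{theorem}

\begin{proof}
Put $T_m=\sum_{j\ge m}p_j$. Let $P_m$ be the rescaled tail, whose $k$th weight is $p_{m+k-1}/T_m$ and whose $k$th atom is $(x_{m+k-1}-x_m)/d_m$. Choose $\lambda>1$ with $q\lambda^3<1$. For all large $m$ and all $k$, this weight is at most $p_{m+k-1}/p_m\le(q\lambda)^{k-1}$, and this atom is at most $k\lambda^k$. By dominated convergence, as $m\to\infty$,
\begin{equation}\label{limit}
\frac{T_m}{p_m}\to\frac1{1-q},\qquad Er_{P_m}B\to Er_{G_q}B\quad\text{for each block }B,
\end{equation}
where the subscript names the distribution.

We first show that only boundedly many blocks of an optimal partition can have more than one element. Put $e_k=p_kd_k^2$. By \eqref{limit} with $B=\N$, we have $V_n\le Er[n,\infty)=O(e_n)$. By \eqref{split}, $\inf_kEr[k,k+1]/e_k>0$. Since $e_{k+1}/e_k\to q$, we have $e_n/e_k=O((q\lambda)^{n-k})$ uniformly in $n\ge k\ge1$. Hence there is an integer $K\ge L+2$ such that
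\[Er[k,k+1]>V_n\qquad\text{whenever }k\le n-K.\]
Each such $k$ must be a cut of every optimal vector of order $n$. For $n\ge K$, put $m=n-K+1$. The optimal partitions of order $n$ then consist of $m-1$ singletons followed by an optimal partition of order $K$ for $P_m$, and
\begin{equation}\label{reduce}
V_n(P)=T_md_m^2\,V_K(P_m).
\end{equation}
Since $K>L$, the vector $\tau^n$ corresponds in this way to $\tau^K$.

(i) By Lemma~\ref{bound}, the bounds above and \eqref{limit}, the optimal vectors of order $K$ for $P_m$ lie in one finite set for all large $m$. So \eqref{limit} implies that $V_K(P_m)\to W_K$, and that for large $m$ each of these vectors is optimal for $G_q$. Now use \eqref{reduce}, together with $W_K=q^{K-1-L}W_{L+1}$ and $T_md_m^2\sim q^{1-K}p_nd_n^2/(1-q)$.

(ii) Let $m$ be large, and let $u$ be optimal of order $K$ for $P_m$. As $u$ is optimal for $G_q$, Proposition~\ref{geo} gives $u\ge\tau^K$. By hypothesis $P_m\prec G_q$, so Theorem~\ref{thm:comp} gives $u\le\tau^K$. Hence $u=\tau^K$.

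(iii) Here $P\prec G_q$, and $P_m\prec P_{m'}\prec G_q$ whenever $m<m'$. The first claim follows from Theorem~\ref{thm:comp}. It shows that, for $n\ge L+1$, the first $n-L-1$ blocks of every optimal partition are singletons. The remaining blocks form an optimal partition of order $L+1$ for $P_{n-L}$. In particular, if $\tau^N$ is optimal for $P$, then $\tau^{L+1}$ is optimal for $P_{N-L}$. Let $n>N$, and let $u$ be optimal of order $L+1$ for $P_{n-L}$. Theorem~\ref{thm:comp}, applied to $P_{N-L}\prec P_{n-L}\prec G_q$, gives $\tau^{L+1}\le u\le\tau^{L+1}$.

The last sentence of the theorem follows from \eqref{power}.
\end{proof}

\begin{exam}
For $q=\frac23$, the recursion \eqref{rec} gives $(\ell_1,\ell_2,\ell_3,\ell_4)=(4,3,2,1)$. Thus, for each $s>0$ and all large $n$, the unique optimal set of $n$-means for $P_{2/3,s}$ is
\[\{1,2^{-s},\dots,(n-4)^{-s},\,Av[n-3,n-2],\,Av[n-1,n+1],\,Av[n+2,n+5],\,Av[n+6,\infty)\}.\]
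The same blocks are eventually optimal for these weights on the supports $x_k=\log k$ and $x_k=\sqrt k$.
\end{exam}

\subsection{Weights with ratio at most one half}
In this range we obtain all $n$, and no limits need exist. Put
\[\alpha_n=\{x_1,\dots,x_{n-1},Av[n,\infty)\},\qquad\beta_n=\{x_1,\dots,x_{n-2},Av[n-1,n],Av[n+1,\infty)\}\]
for $n\ge1$ and $n\ge2$ respectively.

\begin{theorem}\label{thm:half}
Suppose that $p_{k+1}\le\frac12p_k$ and $d_{k+1}<d_k$ for all $k$. Then, for every $n\ge2$, each optimal set of $n$-means equals $\alpha_n$ or $\beta_n$, and
\[V_n=\min\big\{Er[n,\infty),\ Er[n-1,n]+Er[n+1,\infty)\big\}.\]
If moreover $p_k=(1-q)q^{k-1}$ with $0<q\le\frac12$, put
\[R_n=\sum_{j\ge0}q^j\,\frac{d_{n+j}}{d_{n-1}},\qquad\kappa=\frac1{\sqrt{q+q^2}}.\]
Then $\alpha_n$ is optimal if and only if $R_n\le\kappa$, and $\beta_n$ is optimal if and only if $R_n\ge\kappa$.
\end{theorem}

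\begin{proof}
We have $P\prec G_{1/2}$. By Theorem~\ref{thm:comp} and Example~\ref{ex:half}, every optimal cut vector is at most $(1,\dots,n-2,n)$. There are just two such cut vectors, and they give $\alpha_n$ and $\beta_n$. For geometric weights with any ratio $q$, we have $|Av[n+1,\infty)-x_n|=\sum_{j\ge0}q^jd_{n+j}$. So \eqref{merge} yields
\begin{equation}\label{diff}
Er[n,\infty)-Er[n+1,\infty)-Er[n-1,n]=qp_nd_{n-1}^2R_n^2-\frac{p_nd_{n-1}^2}{1+q}=qp_nd_{n-1}^2(R_n^2-\kappa^2),
\end{equation}
and the last assertion follows.
\end{proof}

\begin{remark}
The hypothesis on the gaps cannot be dropped. Take $p_k=2^{-k}$. For equal gaps and $n\ge3$, Example~\ref{ex:half} gives an optimal set different from $\alpha_n$ and $\beta_n$. For strictly increasing gaps, such as those of $x_k=k^2$, we have $G_{1/2}\prec P$. Every optimal cut vector is then at least $(1,\dots,n-3,n-1,n+1)$, so neither $\alpha_n$ nor $\beta_n$ is optimal for any $n\ge3$.
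\end{remark}

\begin{prop}\label{threshold}
Let $P=P_{q,s}$ with $0<q\le\frac12$ and $s>0$. Then $R_n$ is strictly increasing. If $q\le\frac13$, then $\alpha_n$ is the unique optimal set for every $n$. If $q>\frac13$, there is a least $N\ge2$ with $R_N>\kappa$, and
\[N\le\Big\lceil\frac{s+1}{1-\rho}\Big\rceil,\qquad\text{where }\rho=\frac1{q+\sqrt{q+q^2}}.\]
In this case the unique optimal set is $\alpha_n$ for $n<N$ and $\beta_n$ for $n\ge N$, except that both sets are optimal for $n=N-1$ if $N\ge3$ and $R_{N-1}=\kappa$.
\end{prop}

\begin{proof}
By \eqref{power}, each ratio $d_{n+j}/d_{n-1}$ increases strictly to $1$ with $n$. So $R_n$ increases strictly to $1/(1-q)$. This limit exceeds $\kappa$ exactly when $q>\frac13$, that is, when $\rho<1$. In that case let $n\ge(s+1)/(1-\rho)$. For $k\ge n-1$, \eqref{power} and Bernoulli's inequality give $d_{k+1}/d_k>1-(s+1)/n\ge\rho$. Hence $R_n>\rho/(1-q\rho)=\kappa$. The rest is Theorem~\ref{thm:half}.
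\end{proof}

We can now answer the question of \cite{CHMR,TBKPR}.

\begin{theorem}\label{thm:open}
Let $P=\sum_{k\ge1}2^{-k}\delta_{1/k}$. For $1\le n\le5$, the unique optimal set of $n$-means is $\alpha_n$. For every $n\ge6$, the unique optimal set of $n$-means is the set \eqref{pattern}, and
\[V_n(P)=Er[n-1,n]+Er[n+1,\infty).\]
Moreover, $2^nn^4V_n(P)\to\frac83$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Here $d_k=\frac1{k(k+1)}$ and $\kappa=2/\sqrt3=1.1547\ldots$. Since $\sum_{k\ge1}\frac{2^{-k}}{k(k+1)}=1-\log2$, we have
\[R_n=2^nn(n-1)\Big(1-\log2-\sum_{k=1}^{n-1}\frac{2^{-k}}{k(k+1)}\Big).\]
The bounds $0.693147<\log2<0.693148$ give
\[R_5=\frac{1334}3-640\log2<1.06<\kappa<1.155<1332-1920\log2=R_6.\]
So Proposition~\ref{threshold} applies with $N=6$, and there is no tie. The limit follows from Theorem~\ref{thm:general}(i), with $L=1$ and $W_2=\frac23$.
\end{proof}

\section{Probability distributions with prescribed optimal sets}\label{sec:inv}

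Section 5 of \cite{CHMR} looks for weights on $\N$ that make $\alpha_n$ optimal for all $n$. It notes that $\alpha_n$ must in particular be no worse than $\beta_n$, and for geometric weights it arrives at the numerical range $p_1\ge0.6666666667$. The next proposition shows that this one comparison suffices, whatever the weights and the gaps.

\begin{prop}
Let $P$ be any distribution as in Section~\ref{sec:pre}. The set $\alpha_n$ is optimal for every $n$ if and only if
\begin{equation}\label{local}
Er[n,\infty)\le Er[n-1,n]+Er[n+1,\infty)\qquad\text{for all }n\ge2.
\end{equation}
For $G_q$, and for $P_{q,s}$ with any $s>0$, this holds if and only if $p_1=1-q\ge\frac23$.
\end{prop}

\begin{proof}
Necessity is clear. Assume \eqref{local}, and put $\Delta_k=Er[k,\infty)-Er[k+1,\infty)$. Then $Er[n,\infty)=\sum_{k\ge n}\Delta_k$. By \eqref{local} and \eqref{split},
\[\Delta_{k+1}\le Er[k,k+1]\le\Delta_k.\]
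Let $t$ be a cut vector of order $n\ge2$, and let $J$ be the set of $k\in[1,t_{n-1}]$ that are not cuts of $t$. Applying \eqref{split} repeatedly in each finite block, we get
\[D(t)\ge\sum_{k\in J}Er[k,k+1]+\sum_{k>t_{n-1}}\Delta_k\ge\sum_{k\in J}\Delta_{k+1}+\sum_{k>t_{n-1}}\Delta_k.\]
The indices of $\Delta$ on the right are distinct, and they omit exactly $n-1$ positive integers. Since $(\Delta_k)$ is nonincreasing, $D(t)\ge\sum_{k\ge n}\Delta_k=Er[n,\infty)$. So $\alpha_n$ is optimal.

For geometric weights, \eqref{diff} turns \eqref{local} into $\sup_nR_n\le\kappa$. For $G_q$ and for $P_{q,s}$ the supremum is $1/(1-q)$, so the condition is $q\le\frac13$.
\end{proof}

\section{Conclusion}

The pattern found in \cite{CHMR} for $\sum2^{-k}\delta_{1/k}$ is the unique optimum for all $n\ge6$. The reason is that decreasing gaps push the optimal cuts toward the first atom, which excludes the second optimal partition of the geometric distribution. The same principle gives all optimal sets for geometric weights with $q\le\frac12$ and strictly decreasing gaps. For every $q\in(0,1)$, it gives the optimal sets for large $n$ when in addition the ratio of consecutive gaps tends to one.

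For $P_{q,s}$ with $q>\frac12$, we have not obtained a formula for the index at which the final pattern begins. By Theorem~\ref{thm:general}(iii), it is enough to verify the pattern for a single $n\ge L+1$, against the finitely many cut vectors below $\tau^n$. It would be interesting to estimate this index, and to know whether Theorem~\ref{thm:comp} holds for distortion exponents other than two.

\begin{thebibliography}{GMRSV}

\bibitem[CHMR]{CHMR} R. Cabasag, S. Huq, E. Mendoza and M. K. Roychowdhury, \emph{Optimal quantization for nonuniform discrete distributions}, arXiv:2008.03255.

\bibitem[DS]{DS} I. Deimen and D. Szalay, \emph{Communication in the shadow of catastrophe}, working paper.

\bibitem[GL]{GL} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Mathematics 1730, Springer, 2000.

\bibitem[GMRSV]{GMRSV} J. Gomez, H. Martinez, M. K. Roychowdhury, A. Salazar and D. J. Vallez, \emph{Quantization for a set of discrete distributions on the set of natural numbers}, arXiv:2305.02372.

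\bibitem[GN]{GN} R. M. Gray and D. L. Neuhoff, \emph{Quantization}, IEEE Trans. Inform. Theory 44 (1998), 2325--2383.

\bibitem[LSZ]{LSZ} Q. Lyu, W. Suen and Y. Zhang, \emph{Coarse information design}, arXiv:2305.18020.

\bibitem[S]{S} G. J. Sullivan, \emph{Efficient scalar quantization of exponential and Laplacian random variables}, IEEE Trans. Inform. Theory 42 (1996), 1365--1374.

\bibitem[TBKPR]{TBKPR} P. Tamrakar, B. Bimpong, S. K. Katiyar, S. Pandit and M. K. Roychowdhury, \emph{Optimal sets and quantization errors under geometric constraints for discrete distributions}, arXiv:2507.07923.

\bibitem[Ti]{Ti} J. Tian, \emph{Optimal interval division}, Economic Journal 132 (2022), 424--435.

\bibitem[To]{To} D. M. Topkis, \emph{Minimizing a submodular function on a lattice}, Operations Research 26 (1978), 305--321.

\bibitem[W]{W} X. Wu, \emph{Optimal quantization by matrix searching}, J. Algorithms 12 (1991), 663--673.

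\bibitem[Z]{Z} W. R. van Zwet, \emph{Convex Transformations of Random Variables}, Mathematical Centre Tracts 7, Amsterdam, 1964.

\end{thebibliography}

\end{document}
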